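# Settling Time and Total Travel in Resilient Consensus of Networked Euler-Lagrange Systems Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far Byzantine agents can make the normal agents of a networked Euler-Lagrange system move on their way to consensus. Travel is the total variation of the auxiliary variable that generates an agent's reference, relative to the initial spread. The digraph is $(2f+1)$-robust, the attack is $f$-local with $f\ge1$, and no bound on the number $N$ of agents is known. We first show that, for large initial spreads, the event-triggered algorithm of Fu et al. can be forced to a travel of $2^{N-5f-8}$. We then consider deterministic anonymous algorithms that run in synchronous rounds and settle to a relative accuracy $\varepsilon\le1/4$. Their optimal worst-case travel is $\Theta(\log N)$ for settling time $O(N)$. For $c>1$, it is $(1-2\varepsilon)\log_c\log N+O(1)$ for settling time $O(N^c)$, and $(1-2\varepsilon)\log^*N+O(1)$ for settling time $O(c^N)$. The lower bounds need only one Byzantine agent and hold on undirected graphs of any fixed robustness. Finally, if each agent knows its own distinct index, we give a synchronous algorithm under which every coordinate of every normal auxiliary variable moves monotonically to the consensus value.

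## I. Introduction

Consensus is a basic task in the coordination of multi-agent systems (MASs). When the agents are manipulators, vessels or spacecraft, they are commonly modeled as Euler-Lagrange (EL) systems, and each tracks a reference produced by a consensus algorithm. Every correction of that reference must be carried out by an actuator.

The network may contain Byzantine agents, which send arbitrary and mutually inconsistent messages. The standard defense is to discard extreme values [2]. It leads to mean-subsequence-reduced algorithms on incomplete graphs [3], [4], and to vector algorithms whose robustness requirement grows with the dimension [5]. Recently, Fu, Wen, Zhao, Zheng and Li [1] proposed the auxiliary-variable-based resilient decision (AVBRD) algorithm for networked EL systems. It removes the common free motion from the references and drives each coordinate of the remaining auxiliary variable toward a trimmed midpoint. Communication is event-triggered (ET), and the attack signals may be discontinuous.

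These results concern the limit and the range of the trajectories, and leave their length open. An attacker who cannot prevent consensus may still shake a normal agent back and forth. The auxiliary variable of [1] gives a natural measure of this damage, because it is constant exactly when the reference needs no correction. We call its total variation the *travel* of the agent.

Several lines of work are related. Chazelle [6] bounded the total motion of fault-free bidirectional averaging systems by a quantity exponential in $N$. Charron-Bost, Függer and Nowak [7] obtained linear convergence time without Byzantine agents by gathering values before each midpoint step, with $N$ known. Stabilizing consensus in anonymous networks of unknown size is studied in [8], again without Byzantine agents. Byzantine consensus with unknown participants is studied in [9], [10], where processes have identifiers and can contact any process they learn of. To our knowledge, the travel that resilient consensus requires has not been determined.

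Motivated by this gap, we study algorithms that are fully distributed in the sense of [1], so that they know neither the graph nor a bound on its size. We consider $(2f+1)$-robust digraphs under $f$-local attacks, $f\ge1$, and make three contributions.

1. For every choice of gains, the AVBRD algorithm can be forced to travel exponentially many times a large initial spread (Theorem 3.1).
2. For deterministic anonymous algorithms in synchronous rounds, we determine the trade-off between travel and settling time (Theorems 3.2 and 3.3, Corollary 3.1). No such algorithm has travel bounded independently of $N$. For settling times $O(N^c)$ and $O(c^N)$ with $c>1$, our bounds match up to an additive constant.
3. In the same model, if each agent knows its own distinct index, all wasted travel can be removed without extra robustness (Theorem 3.4). The indices are never transmitted.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $W^l$ is the $l$-th coordinate of $W\in\mathbb R^n$, and $\mathbf e_1$ is the first unit vector. $\mathrm{TV}(w)$ is the total variation of a function $w$ on $[0,\infty)$. Logarithms have base 2 unless indicated, and $\log^*$ is the iterated logarithm. For a nondecreasing map $h$ of the positive integers with $h(L)>L$, let $h^{(k)}$ be its $k$-th iterate and put
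$$h^*(N)=\min\{k\ge0:\ h^{(k)}(1)\ge N\}.$$

## II. Preliminaries and Problem Statement

### A. Graph Theory

The agents form a fixed digraph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The set of in-neighbors of agent $i$ is $\mathcal N_i$. An undirected graph has both directions of each edge.

**Definition 2.1 ([3]).** A nonempty set $X\subseteq\mathcal V$ is *$r$-reachable* if $|\mathcal N_i\setminus X|\ge r$ for some $i\in X$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

For $r\ge2$, the pair $\{i\}$, $\mathcal V\setminus\{i\}$ shows that every in-degree of an $r$-robust digraph is at least $r$.

### B. Euler-Lagrange Systems

Agent $i$ has position $q_i\in\mathbb R^n$ and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i \tag{1}$$
with smooth coefficients. We assume the usual properties.

**Property 2.1.** $M_i$ is symmetric, its eigenvalues lie between two positive constants, and $\dot M_i-2C_i$ is skew-symmetric.

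**Property 2.2.** $M_ix+C_iy+g_i=\Omega_i(q_i,\dot q_i,x,y)\varphi_i$ for a known smooth regressor $\Omega_i$ and a constant parameter vector $\varphi_i$.

As in [1], agent $i$ tracks a reference $\eta_i(t)=e^{St}W_i(t)$, where $W_i$ is its auxiliary variable. The common matrix $S$ is semisimple with eigenvalues on the imaginary axis, so $\gamma=\sup_{t\in\mathbb R}\|e^{St}\|$ is finite. Since $\dot\eta_i-S\eta_i=e^{St}\dot W_i$, we have
$$\gamma^{-1}\max_l \mathrm{TV}(W_i^l)\ \le\ \int_0^\infty\|\dot\eta_i-S\eta_i\|\,dt\ \le\ \gamma\sum_l \mathrm{TV}(W_i^l). \tag{2}$$
Thus travel measures the total corrective input applied to the reference.

### C. Attack Model

Let $\mathcal F$ be the set of Byzantine agents and $\mathcal H=\mathcal V\setminus\mathcal F$ the set of normal agents. Byzantine agents know the whole system. They may collude, remain silent, and send different messages to different out-neighbors.

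**Definition 2.2.** The attack is *$f$-local* if $|\mathcal N_i\cap\mathcal F|\le f$ for every $i\in\mathcal H$.

Throughout, $f\ge1$ is fixed. An execution is *admissible* if its digraph is $(2f+1)$-robust and its attack is $f$-local.

### D. Problem Formulation

Except in Theorem 3.1, which treats the continuous-time algorithm of [1], communication takes one sampling period, or *round*, per hop. At each integer time $t$, a normal agent either broadcasts or stays silent. Its state at time $t$ determines this choice, the message, and the continuous path of $W_i$ on $[t,t+1]$. Its state at time $t+1$ is a deterministic function of its previous state and of what arrived on each of its locally numbered input ports. Memory and message size are unrestricted.

An algorithm is *anonymous* if all agents use the same rules and the initial state depends only on $W_i(0)$ and $|\mathcal N_i|$. It is *indexed* if the initial state may also depend on $i$. In neither case is a bound on $N$ available.

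Fix $\varepsilon\in(0,1/4]$, and define the initial spread
$$\Delta^l=\max_{i\in\mathcal H}W_i^l(0)-\min_{i\in\mathcal H}W_i^l(0).$$

**Definition 2.3.** An algorithm *achieves resilient consensus* if, in every admissible execution, all normal $W_i(t)$ converge to a common $W_\infty$, each coordinate of which lies in the range of the normal initial values. It has *settling time* $T$ if, in every such execution with $N$ agents,
$$|W_i^l(t)-W_\infty^l|\le\varepsilon\Delta^l\qquad\text{for all } t\ge T(N),\ i\in\mathcal H \text{ and } l.$$
Its *worst-case travel* $J(N)$ is the supremum of $\mathrm{TV}(W_i^l)/\Delta^l$ over admissible executions with at most $N$ agents, normal agents $i$, and coordinates with $\Delta^l>0$. An empty supremum is zero.

**Problem 2.1.** How small can $J(N)$ be for an algorithm that achieves resilient consensus, and how does the answer depend on the settling time?

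## III. Main Results

We first design an anonymous algorithm and an indexed one. We then prove the lower bounds and analyze both designs.

### A. Design of Resilient Consensus Algorithms

Both algorithms treat the coordinates independently, so we drop the superscript $l$. They use the two order statistics of the AVBRD algorithm, but propagate them separately.

An *upward flood* of length $L$ starts from values $u_i(0)=u_i\in[-\infty,+\infty]$. For $k=0,\dots,L-1$, each normal agent sets
$$u_i(k+1)=\max\bigl\{u_i(k),\ \text{the }(f+1)\text{-th largest value stored for }\mathcal N_i\bigr\}. \tag{3}$$
An agent broadcasts in the first round of the flood, and afterwards only when its value has changed. Receivers store the last valid value on each port, with default $0$. The value used in (3) for a normal in-neighbor $j$ is therefore $u_j(k)$.

We write $\mathrm{Up}_L(u)_i=u_i(L)$ and $\mathrm{Down}_L(u)=-\mathrm{Up}_L(-u)$. An upward and a downward flood listed in the same step run concurrently.

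To *move to $z$* at time $t$ means to set
$$W_i(t+s)=W_i(t)+(10s^3-15s^4+6s^5)\,(z-W_i(t)),\qquad 0\le s\le1. \tag{4}$$
This motion is monotone, and communication continues during it. Between moves, $W_i$ is constant.

The anonymous algorithm uses positive integers $L_k,P_k$, $k\ge1$, satisfying
$$L_{k+1}\ge2L_k,\qquad P_{k+1}\ge P_k,\qquad 2^{-P_1}\le\varepsilon. \tag{5}$$
The number $L_k$ is a guess of the network size.

> **Algorithm 1: Anonymous algorithm for normal agent $i$**
>
> Set $x_i=x_i^{(0)}=W_i(0)$. In epoch $k=1,2,\dots$:
> 1. Repeat $P_k$ times: $x_i\leftarrow\frac12\bigl(\mathrm{Down}_{L_k}(x)_i+\mathrm{Up}_{L_k}(x)_i\bigr)$. Call the result $x_i^{(k)}$.
> 2. Move to $z_i^{(k)}=x_i^{(k)}-(\varepsilon-2^{-P_k})\bigl(x_i^{(k)}-x_i^{(k-1)}\bigr)$.

The indexed algorithm computes values $x_i^{[p]}$ at levels $p=1,2,\dots$, and accepts a value only when it is safe whatever the true size is. For each level, agent $i$ keeps four registers:

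- bounds $a_i$ and $b_i$, initially $+\infty$ and $-\infty$;
- a vote $y_i$ and the value $x_i^{[p]}$, both initially unwritten.

The registers persist between attempts at that level. The vote and the value can each be written only once, and later writes are ignored. The following procedure takes $4L$ rounds, and every normal agent takes part in all its floods.

> **Algorithm 2: $\mathrm{Attempt}(p,L)$ for normal agent $i$, using the registers of level $p$**
>
> 1. If $x_i^{[p-1]}$ is written, set $a_i\leftarrow\min\{a_i,x_i^{[p-1]}\}$ and $b_i\leftarrow\max\{b_i,x_i^{[p-1]}\}$. Then, in either case, set $a_i\leftarrow\mathrm{Down}_L(a)_i$ and $b_i\leftarrow\mathrm{Up}_L(b)_i$.
> 2. Let $(a_i',b_i')=(a_i,b_i)$ if $i\le L$, and $(a_i',b_i')=(+\infty,-\infty)$ otherwise. Compute $\bar a_i=\mathrm{Up}_L(a')_i$ and $\bar b_i=\mathrm{Down}_L(b')_i$. If $\bar a_i\le\bar b_i$, write $y_i=(\bar a_i+\bar b_i)/2$.
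> 3. Set $a_i\leftarrow\mathrm{Down}_L(a)_i$ and $b_i\leftarrow\mathrm{Up}_L(b)_i$.
> 4. Let $y_i^-=y_i^+=y_i$ if $i\le L$ and $y_i$ is written, and $y_i^\pm=\pm\infty$ otherwise. Compute $\underline y_i=\mathrm{Down}_L(y^-)_i$ and $\bar y_i=\mathrm{Up}_L(y^+)_i$. If $a_i\le\underline y_i$ and $\bar y_i\le b_i$, write $x_i^{[p]}=(\underline y_i+\bar y_i)/2$.

Let $\psi(w)=w/(1+|w|)$, an increasing bijection from $\mathbb R$ onto $(-1,1)$.

> **Algorithm 3: Indexed algorithm for normal agent $i$**
>
> 1. Write $x_i^{[0]}=\psi(W_i(0))$.
> 2. In stage $s=0,1,2,\dots$, for $j=0,\dots,s$, run $\mathrm{Attempt}(p,2^j)$ for $p=1,\dots,2^{s-j}$ in this order.
> 3. Whenever a value $x_i^{[p]}$ with $p\ge1$ is written, move to the point nearest to $W_i$ in the interval $B_i^p=\{w\in\mathbb R:\ |\psi(w)-x_i^{[p]}|\le2^{1-p}\}$.

With either algorithm, the plant tracks its reference by the adaptive law of Slotine and Li [11]:
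$$v_i=\dot\eta_i-\mu_2(q_i-\eta_i),\qquad s_i=\dot q_i-v_i,\qquad \tau_i=-k_is_i+\Omega_i\hat\varphi_i,\qquad \dot{\hat\varphi}_i=-F_i\Omega_i^Ts_i. \tag{6}$$
Here $\Omega_i=\Omega_i(q_i,\dot q_i,\dot v_i,v_i)$, and $\mu_2,k_i,F_i$ are positive gains.

**Remark 3.1.** Step 1 of Algorithm 1 is a trimmed version of the amortized midpoint step of [7]. Relaying a claim once $f+1$ senders support it goes back to reliable broadcast [12]. The two voting stages of Algorithm 2 follow the pattern of [13] and of federated voting [14], from which we also borrow the term "quorum". Trading the magnitude of identifiers for time is familiar from leader election [15]. The additional ingredient here is Lemma 3.2(b), which certifies a quorum through unauthenticated neighbor-to-neighbor messages without naming its members.

**Remark 3.2.** An agent sends at most two extended real numbers per coordinate in each round, so Zeno behavior cannot occur. Exact real arithmetic is assumed. The memory of Algorithm 3 grows with the number of levels.

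The analysis rests on three lemmas. The first is a form of the construction of robust graphs in [3].

**Lemma 3.1.** Suppose that a digraph contains a complete subgraph on at least $2r-1$ vertices. Suppose also that the other vertices can be listed after these so that each has at least $r$ earlier in-neighbors. Then the digraph is $r$-robust.

*Proof:* See the Appendix.

Call a nonempty set $Q\subseteq\mathcal H$ a *quorum* if each of its members has at most $f$ normal in-neighbors outside $Q$.

**Lemma 3.2.** In an admissible execution, any two quorums intersect. Moreover, for $i\in\mathcal H$ and $u_i'=\mathrm{Up}_L(u)_i$, the following hold.

- (a) $u_i\le u_i'\le\max_{j\in\mathcal H}u_j$.
- (b) If the set $\{j\in\mathcal H: u_j\le u_i'\}$ has at most $L$ elements, then it contains a quorum.
- (c) If $L\ge N$, then $u_i'\ge\min_{j\in Q}u_j$ for every quorum $Q$.

The mirror statements hold for $\mathrm{Down}_L$. In addition:

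- (d) If $L\ge N$ and $a_k\le b_k$ for all $k\in\mathcal H$, then $\mathrm{Down}_L(a)_j\le\mathrm{Up}_L(b)_i$ for all $i,j\in\mathcal H$.

*Proof:* See the Appendix.

We will also use an elementary estimate. If $a,b,a',b'$ lie in an interval $I$ of length $|I|$ and $a'\le b$, then
$$\frac{a'+b'}2-\frac{a+b}2=\frac{(a'-b)+(b'-a)}2\le\frac{|I|}2. \tag{7}$$

**Lemma 3.3.** Consider an admissible execution of Step 2 of Algorithm 3, started from arbitrary real values $x_i^{[0]}$. For each $p\ge1$, every normal agent writes $x_i^{[p]}$ by time $32Np\log(8Np)-1$. The smallest intervals $I_p$ containing the normal values of level $p$ satisfy
$$I_p\subseteq I_{p-1},\qquad |I_p|\le\tfrac12|I_{p-1}|.$$

*Proof:* See the Appendix.

### B. Analysis of Travel and Settling Time

We begin with the AVBRD algorithm. In auxiliary variables, the observer of [1] reads
$$\dot W_i=-\mu_1(\hat W_i-\bar W_i). \tag{8}$$
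Here $\hat W_i$ is the last value broadcast by agent $i$. Each coordinate of $\bar W_i$ is the mean of the $(f+1)$-th smallest and $(f+1)$-th largest values stored for $\mathcal N_i$, and transmissions are stored immediately. Agent $i$ broadcasts at time $0$ and whenever $\|e^{St}(\hat W_i-W_i)\|$ reaches $\alpha_1(t+\alpha_2)^{-\alpha_3}$. The gains satisfy $\mu_1,\alpha_1>0$ and $\alpha_2,\alpha_3>1$. In particular,
$$\|\hat W_i-W_i\|\le\gamma\alpha_1. \tag{9}$$

**Theorem 3.1.** Let $N\ge5f+6$, and fix $S$ and the gains. There is a $(2f+1)$-robust digraph with $N$ agents, $f$ of them Byzantine, with the following property. For every sufficiently large $\Delta$, there are initial values with $\Delta^1=\Delta$ and an attack under which some normal agent $w$ following (8) has
$$\mathrm{TV}(W_w^1)\ge2^{N-5f-8}\Delta.$$

*Proof:* Put $m=N-5f-3\ge3$. Take a complete core $\mathcal K$ of $4f+1$ normal agents with no other in-neighbors. Fix a set $\mathcal K_0\subset\mathcal K$ of size $f$ and an agent $c_0\in\mathcal K\setminus\mathcal K_0$. The $f$ Byzantine agents listen to $\mathcal K$. The remaining agents $c_1,\dots,c_{m+1},w$ listen to $\mathcal K_0\cup\mathcal F$, and in addition:

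- $c_k$ listens to $c_{k-1}$ and $c_{m+1}$, for $1\le k\le m$;
- $c_{m+1}$ listens to $c_m$;
- $w$ listens to $c_{m+1}$.

Lemma 3.1, with the order $\mathcal K,\mathcal F,c_1,\dots,c_{m+1},w$, shows that the digraph is $(2f+1)$-robust.

First consider the scalar system with $\hat W=W$, with time rescaled so that $\mu_1=1$. Write $x_k$ for the value of $c_k$. The core and $w$ start at $0$, while $x_k(0)=1-2^{-k}$ for $k\le m$ and $x_{m+1}(0)=1$. The Byzantine agents always report $1$ to $c_1,\dots,c_{m+1}$. To $w$ they report $1$ on $[4j,4j+2)$ and $0$ on $[4j+2,4j+4)$, for $j=0,1,\dots$.

All values remain in $[0,1]$, and the core remains at $0$. Hence
$$\dot x_0=0,\qquad \dot x_k=\tfrac12(x_{k-1}+x_{m+1})-x_k\quad(1\le k\le m),\qquad \dot x_{m+1}=x_m-x_{m+1}.$$
The velocities obey the same linear averaging system, which does not increase the maximum norm. Initially they all vanish, except for $\dot x_{m+1}(0)=-2^{-m}$. Therefore $x_{m+1}(t)\ge1/2$ for $t\le2^{m-1}$.

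The trimmed midpoint of $w$ equals $x_{m+1}$ in the first half of each period and $0$ in the second half. In each of the first $2^{m-3}$ periods, the value of $w$ thus reaches at least $(1-e^{-2})/2$. It then drops by at least $(1-e^{-2})^2/2>1/3$.

Now use these initial values and reports, multiplied by $\Delta\mathbf e_1$, in (8). The right-hand side grows at most linearly and the threshold is positive, so only finitely many events occur on a bounded interval. Order statistics are 1-Lipschitz in the maximum norm. By (9), the vector $(W_i^1/\Delta)_{i\in\mathcal H}$ therefore solves the scalar system up to an additive disturbance of size at most $2\gamma\alpha_1/\Delta$.

By Gronwall's inequality, it converges to the undisturbed solution uniformly on $[0,2^{m-1}]$ as $\Delta\to\infty$. For large $\Delta$, each of the $2^{m-3}$ drops of $W_w^1$ exceeds $\Delta/4$, which gives the bound. ∎

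Every normal agent outside the core retains at most two values after trimming. The same example therefore applies when the trimmed midpoint is replaced by the trimmed mean.

The next result covers all anonymous algorithms. It iterates a covering argument of the kind introduced in [16], [17]. One Byzantine agent simulates all the duplicated parts of the network outside a ring, which keeps the successive graphs small.

**Theorem 3.2.** Let $r\ge2f+1$ and $\kappa=2r^2+1$. Suppose that a deterministic anonymous algorithm achieves resilient consensus on all undirected $r$-robust graphs with one Byzantine agent and initial values in $\{0,\mathbf e_1\}$. Then its travel on these instances is unbounded.

If it also has a nondecreasing integer settling time $T(N)\ge N$ on these instances, then
$$J(N)\ge(1-2\varepsilon)\bigl(h^*(N)-2\bigr),\qquad\text{where } h=5\kappa T. \tag{10}$$

*Proof:* Put $R=r^2$, so that $\kappa=2R+1$. A *ring of order $m$* has vertex set $\mathbb Z_{m\kappa}$. For each $s\in\{\pm1,\dots,\pm R\}$, port $s$ of vertex $u$ is joined to vertex $u+s$. Every vertex also has one *spare port*. A ring of order 1 is a complete graph on $\kappa$ vertices.

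We construct executions $E_1,E_2,\dots$. The graph of $E_k$ consists of rings $\mathcal R_1,\dots,\mathcal R_k$ of normal agents and one Byzantine agent $\beta$, arranged as follows.

- The last ring $\mathcal R_k$ has order 1.
- The agents of $\mathcal R_j$ start at $\sigma_j\mathbf e_1$, where $\sigma_j=j\bmod2$.
- For $j<k$, the ring $\mathcal R_j$ contains $r$ consecutive *gates*, each with $r$ additional ports. These $R$ ports are joined one-to-one to the spare ports of the vertices $0,\dots,R-1$ of $\mathcal R_{j+1}$.
- All other spare ports are joined to $\beta$.

Let $N_k$ be the number of agents in $E_k$, let $T_k=T(N_k)$, and let $o$ be vertex $0$ of $\mathcal R_1$.

*Step 1: The graph is $r$-robust.* Apply Lemma 3.1 to the complete graph $\mathcal R_k$. List next the gates of $\mathcal R_{k-1}$, then the rest of that ring in cyclic order, and continue down to $\mathcal R_1$. List $\beta$ last; it is adjacent to all of $\mathcal R_1$. Each vertex outside $\mathcal R_k$ then has at least $r$ earlier neighbors.

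*Step 2: The consensus value of $E_k$ is $\sigma_k\mathbf e_1$.* Consider the complete graph on $\mathcal R_k\cup\{\beta\}$, which is $r$-robust. Let $\beta$ replay to each agent what its spare port receives in $E_k$. The agents of $\mathcal R_k$ then pass through the same states as in $E_k$. In this smaller network all normal initial values equal $\sigma_k\mathbf e_1$, so this is their limit. It is therefore the common limit in $E_k$, and
$$|W_o^1(T_k)-\sigma_k|\le\varepsilon\quad\text{in }E_k. \tag{11}$$

*Step 3: Construction of $E_{k+1}$.* In $E_1$, let $\beta$ be silent. Given $E_k$, first form an auxiliary execution $E_k'$ by replacing $\mathcal R_k$ with a ring of order $2T_k+2$ with the same initial value. Its vertices $0,\dots,R-1$ keep their spare edges, and its other spare ports are joined to $\beta$. The graph of $E_k'$ need not be robust.

To each neighbor $u$ in the enlarged ring, $\beta$ sends the sequence that vertex $u\bmod\kappa$ received on its spare port in $E_k$. To its other neighbors it sends what it sent in $E_k$. Reduction modulo $\kappa$ preserves the ring ports. By induction on time, each vertex $u$ of the enlarged ring has the state that $u\bmod\kappa$ has in $E_k$, and all other normal agents have the same states as in $E_k$.

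Next, declare the vertices
$$(T_k+1)\kappa,\ \dots,\ (T_k+1)\kappa+r-1$$
of the enlarged ring to be gates, and attach a new ring $\mathcal R_{k+1}$ of order 1. Let $\beta$ be silent toward the new ring and send the same sequences as in $E_k'$ elsewhere. This defines $E_{k+1}$.

Measure distance in the graph of $E_k'$ with $\beta$ removed. Since the messages of $\beta$ are unchanged, an agent at distance greater than $t$ from the new gates has the same state at time $t$ in $E_k'$ and $E_{k+1}$. A path from a new gate to $o$ must run within the enlarged ring until it reaches one of the vertices $0,\dots,R-1$. The cyclic distance to these vertices exceeds $T_k\kappa$, and each edge covers at most $R<\kappa$. Hence $o$ has the same states in $E_k$ and $E_{k+1}$ through time $T_k$.

*Step 4: Counting.* The times $T_k$ increase, because $T_{k+1}\ge N_{k+1}>T_k$. Thus (11) holds in the single execution $E_K$ for every $k\le K$. The values $\sigma_k$ alternate, so for $K\ge2$ this execution has $\Delta^1=1$ and
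$$\mathrm{TV}(W_o^1)\ge(1-2\varepsilon)(K-1).$$
Moreover, $N_1=\kappa+1\le h(1)$, and
$$N_{k+1}=N_k+(2T_k+2)\kappa\le5\kappa T_k=h(N_k).$$
It follows that $N_K\le h^{(K)}(1)<N$ for $K=h^*(N)-1$. This proves (10) when $h^*(N)\ge3$, and (10) is trivial otherwise.

If no settling time is assumed, choose for $T_k$ any integer larger than $T_{k-1}$ at which (11) holds, with $T_0=0$. Such a time exists by convergence. The same construction then gives unbounded travel. ∎

**Remark 3.3.** On connected undirected graphs with no faults to tolerate, ordinary max-consensus is anonymous, monotone, and finishes within $N$ rounds. The growth in Theorem 3.2 is therefore caused by the need to tolerate one Byzantine agent, and no fixed amount of robustness removes it.

**Theorem 3.3.** Let (5) hold, and put $K=\min\{k\ge1:L_k\ge N\}$. Algorithm 1 achieves resilient consensus with settling time $2P_KL_K$, and
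$$J(N)\le(1-2\varepsilon)K+1+2\sum_{k=1}^K2^{-P_k}. \tag{12}$$

*Proof:* Fix an admissible execution with at most $N$ agents, a coordinate and a normal agent. We omit the agent's subscript. Let $I^{(k)}$ be the smallest interval containing all normal values after epoch $k$. These intervals are nested by Lemma 3.2(a).

For $k\ge K$, Lemma 3.2(d) and (7) show that each repetition in Step 1 at least halves the spread. Hence
$$|I^{(k)}|\le2^{-P_k}|I^{(k-1)}|\qquad(k\ge K).$$
The intervals shrink to a point $W_\infty\in I^{(0)}$. Put $d_k=x^{(k)}-x^{(k-1)}$ and $d_0=0$. Since $|d_k|\le|I^{(k-1)}|$ and $P_k\ge2$,
$$|d_k|\le\Delta,\qquad\sum_{k>K}|d_k|\le\Delta/3. \tag{13}$$
In particular, $z^{(k)}\to W_\infty$. For $k\ge K$ we also have
$$|z^{(k)}-W_\infty|\le2^{-P_k}\Delta+(\varepsilon-2^{-P_k})\Delta=\varepsilon\Delta.$$
The move to $z^{(K)}$ ends at time $1+\sum_{k\le K}P_kL_k\le2P_KL_K$. Later moves are monotone, so the settling bound follows.

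To bound the travel, write $z^{(k)}=\zeta^{(k)}+2^{-P_k}d_k$, where $\zeta^{(k)}=x^{(k)}-\varepsilon d_k$ and $z^{(0)}=\zeta^{(0)}=x^{(0)}$. Then
$$\zeta^{(k)}-\zeta^{(k-1)}=(1-\varepsilon)d_k+\varepsilon d_{k-1}.$$
The sum of the absolute values of the first $K$ increments is a convex function of $(x^{(0)},\dots,x^{(K)})$ on the cube $(I^{(0)})^{K+1}$. It is thus maximal at a vertex. There $d_k\in\{0,\pm\Delta\}$, and $d_{k-1},d_k$ have opposite signs if both are nonzero. Consequently, at a vertex,
$$|(1-\varepsilon)d_k+\varepsilon d_{k-1}|\le(1-2\varepsilon)\Delta+\varepsilon\bigl(|d_k|-|d_{k-1}|\bigr).$$
Indeed, equality holds when $d_k\ne0$. When $d_k=0$, the inequality follows from $\varepsilon\le1/4$.

Summing shows that the first $K$ increments of $\zeta$ contribute at most $((1-2\varepsilon)K+\varepsilon)\Delta$. By (13), the later increments contribute at most $(\varepsilon+1/3)\Delta$. Passing from $\zeta$ to $z$ adds at most
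$$2\sum_{k\ge1}2^{-P_k}|d_k|\le\Bigl(2\sum_{k=1}^K2^{-P_k}+\frac16\Bigr)\Delta.$$
Since $2\varepsilon+1/3+1/6\le1$, this proves (12). ∎

**Corollary 3.1.** Fix $f\ge1$, $\varepsilon\in(0,1/4]$ and $c>1$. Among deterministic anonymous algorithms that achieve resilient consensus, the optimal worst-case travel is as follows.

| Settling time | Optimal $J(N)$ |
|---|---|
| $O(N)$ | $\Theta(\log N)$ |
| $O(N^c)$ | $(1-2\varepsilon)\log_c\log N+O(1)$ |
| $O(c^N)$ | $(1-2\varepsilon)\log^*N+O(1)$ |

In each row, the expression is a lower bound for every algorithm with that settling time, and one instance of Algorithm 1 attains it. The implied constants may depend on $f,\varepsilon,c$ and on the constant in the settling time.

*Proof:* We use two facts about increasing unbounded sequences $(L_k)$.

First, if $\log L_k=\Theta(c^k)$, then the first $k$ with $L_k\ge N$ is $\log_c\log N+O(1)$.

Second, suppose that $2^{aL_k}\le L_{k+1}\le2^{bL_k}$ for constants $a,b>0$ and all large $k$. Then eventually $\frac a2L_{k+1}\ge2^{aL_k/2}$ and $2bL_{k+1}\le2^{2bL_k}$. Comparison with towers of twos shows that the first $k$ with $L_k\ge N$ is $\log^*N+O(1)$.

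For the lower bounds, apply Theorem 3.2 with $r=2f+1$ and with $T(N)=AN$, $A\lceil N^c\rceil$ or $A\lceil c^N\rceil$, where $A$ is a large integer. In the first case, $h^*(N)=\Theta(\log N)$. In the second, $\log h(L)-c\log L$ is positive and bounded, so the first fact applies to the iterates of $h$. In the third, the second fact applies.

For the upper bounds, let $P=\lceil\log(1/\varepsilon)\rceil$, and note that $L_{K-1}<N$ when $K\ge2$.

*Linear time.* Take $L_k=2^k$ and $P_k=P$. Then $L_K<2N$ and $K=\lceil\log N\rceil$.

*Polynomial time.* Take $P_k=P+k$ and $\log L_k=\lceil c^k\rceil+Dk$, with an integer $D\ge1/(c-1)$. For $K\ge2$,
$$\log L_K-c\log L_{K-1}\le1+cD-K.$$
Hence $P_KL_K=O(N^c)$, and the first fact determines $K$.

*Exponential time.* Take $P_k=P+k$, $L_1=2$ and $L_{k+1}=\max\{2L_k,\lceil c^{L_k/2}\rceil\}$. Since $K\le N$, we have $P_KL_K=O(Nc^{N/2})=O(c^N)$. The second fact determines $K$.

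In the last two cases the sum in (12) is bounded, which completes the proof. ∎

The lower bound uses agents that cannot be told apart from their copies. The next theorem shows that indices remove it entirely.

**Theorem 3.4.** The indexed Algorithm 3 achieves resilient consensus. In every admissible execution, each coordinate of each normal auxiliary variable is monotone in time, so that
$$\mathrm{TV}(W_i^l)=|W_i^l(0)-W_\infty^l|\le\Delta^l. \tag{14}$$
Moreover, with $\rho=\max_{j\in\mathcal H}|W_j^l(0)|$, for every $p\ge1$,
$$|W_i^l(t)-W_\infty^l|\le2^{2-p}(1+\rho)^2\qquad\text{for all } t\ge32Np\log(8Np). \tag{15}$$

*Proof:* Fix a coordinate. By Lemma 3.3, the intervals $I_p$ are nested and $|I_p|\le2^{1-p}$. They have a unique common point $\xi\in I_0\subset(-1,1)$. Put $W_\infty=\psi^{-1}(\xi)$, which lies in the range of the normal initial values.

Both $x_i^{[p]}$ and $\xi$ belong to $I_p$. Hence the closed interval $B_i^p$ contains $W_\infty$, and its nearest point to any $w$ lies between $w$ and $W_\infty$. Every move therefore goes toward $W_\infty$ without passing it. This proves monotonicity.

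After the move at level $p$, we have $|\psi(W_i)-\xi|\le2^{2-p}$. Both $W_i$ and $W_\infty$ lie in $[-\rho,\rho]$, where $\psi'\ge(1+\rho)^{-2}$. Together with the time bound in Lemma 3.3 and monotonicity, this gives (15). Convergence and (14) follow. ∎

**Remark 3.4.** Bound (15) concerns the absolute error. For a relative bound, start instead from $x_i^{[0]}=W_i(0)$ and fix $P\ge\log(1/\varepsilon)$. Move to $x_i^{[p]}$ whenever it is written with $p\ge P$ and $p$ exceeds every level moved to so far. Lemma 3.3 then gives settling time $O(N\log N)$ and $J(N)\le1+2^{1-P}$. Both versions also work with arbitrary distinct positive integer indices, with $N$ replaced in the time bounds by the largest index.

Finally, we return to the plants.

**Corollary 3.2.** Let the references be generated by Algorithm 1 or Algorithm 3 in an admissible execution, and apply (6) to (1). Then all normal $q_i$ and $\dot q_i$ are bounded, and
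$$q_i-q_j\to0,\qquad\dot q_i-\dot q_j\to0\qquad(i,j\in\mathcal H).$$
Suppose further that $\hat\varphi_i(0)=\varphi_i$, $W_i(0)=q_i(0)$ and $\dot q_i(0)=Sq_i(0)$. Then $e^{-St}q_i(t)=W_i(t)$ for all $t$, so the travel bounds hold for the physical motion. In particular, under these conditions with $S=0$, no joint ever reverses direction under Algorithm 3.

*Proof:* By (4) and the convergence of $W_i$, the reference $\eta_i$ is twice continuously differentiable. It is bounded together with both derivatives, and $\dot W_i\to0$.

The rest is the argument of [11]. With $\tilde\varphi_i=\hat\varphi_i-\varphi_i$, the closed loop satisfies $M_i\dot s_i+C_is_i=-k_is_i+\Omega_i\tilde\varphi_i$. Hence the function
$$V_i=\tfrac12s_i^TM_is_i+\tfrac1{2F_i}\|\tilde\varphi_i\|^2$$
satisfies $\dot V_i=-k_i\|s_i\|^2$. Thus $s_i$ and $\tilde\varphi_i$ are bounded, and $s_i$ is square integrable.

The error $\tilde q_i=q_i-\eta_i$ obeys $\dot{\tilde q}_i+\mu_2\tilde q_i=s_i$. It follows that $q_i,\dot q_i,v_i,\dot v_i$ are bounded, and hence so is $\dot s_i$. Barbalat's lemma gives $s_i\to0$, so $\tilde q_i$ and $\dot{\tilde q}_i$ tend to zero. Therefore $q_i-e^{St}W_\infty\to0$ and $\dot q_i-Se^{St}W_\infty\to0$.

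Under the further assumptions, $V_i(0)=0$ and $\tilde q_i(0)=0$, which gives $\tilde q_i\equiv0$. ∎

## IV. Numerical Illustration

Table I evaluates the proved bounds for $N=40$, $f=1$ and $\varepsilon=0.01$. The entries are computed from the theorems and are not simulation results. The first row assumes a sufficiently large initial spread. The time in the last row assumes that the normal initial values have range $[0,1]$, and uses (15) with $p=11$.

**Table I. Worst-case travel and settling time**

| Algorithm | Travel divided by $\Delta$ | Settling time (rounds) |
|---|---|---|
| AVBRD [1] | at least $2^{27}>10^8$ | not evaluated |
| Algorithm 1, $L_k=2^k$, $P_k=7$ | less than 7 | at most 896 |
| Algorithm 1, $L_k=2^{2^k}$, $P_k=7$ | less than 4 | at most 3584 |
| Algorithm 3 | at most 1 | less than $1.7\times10^5$ |

## V. Conclusion

This paper has studied how much motion Byzantine agents can force on the references of a networked EL system of unknown size. For the AVBRD algorithm, the travel can be exponential in $N$. For deterministic anonymous algorithms in synchronous rounds, it is necessarily unbounded, and its optimal growth has been determined for linear, polynomial and exponential settling times. With distinct indices, monotone convergence is possible on every $(2f+1)$-robust digraph. Randomized anonymous algorithms and asynchronous communication remain to be studied.

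## Appendix

### A. Proof of Lemma 3.1

Let $X$ be nonempty and not $r$-reachable. It meets the complete subgraph, since otherwise its earliest vertex would have $r$ in-neighbors outside $X$. A member of $X$ in the complete subgraph listens to all the other vertices of that subgraph, so $X$ omits at most $r-1$ of them. There are at least $2r-1$ such vertices, so any two sets of this kind intersect. ∎

### B. Proof of Lemma 3.2

A member of a quorum has at most $f$ normal and $f$ Byzantine in-neighbors outside it. A quorum is therefore not $(2f+1)$-reachable, and robustness implies that any two quorums intersect.

(a) At least one of the $f+1$ largest stored values belongs to a normal agent. Hence (3) never raises a value above the current normal maximum. It clearly never lowers a value.

(b) Put $X_k=\{j\in\mathcal H:u_j(k)\le u_i'\}$. Then
$$X_0\supseteq X_1\supseteq\dots\supseteq X_L\ni i.$$
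These $L+1$ sets have sizes between $1$ and $L$, so $X_k=X_{k+1}$ for some $k<L$. Let $j$ belong to this set. Since $u_j(k+1)\le u_i'$, at most $f$ of the stored values that $j$ uses in that update exceed $u_i'$. Every normal in-neighbor outside $X_k$ supplies such a value. Thus $X_k$ is a quorum contained in $X_0$.

(c) If $L\ge N$, the hypothesis of (b) holds. The quorum it provides meets $Q$ in an agent $j$ with $u_j\le u_i'$.

The mirror statements follow by changing signs.

(d) By (b) and its mirror, there is a quorum on which $b_k\le\mathrm{Up}_L(b)_i$, and a quorum on which $a_k\ge\mathrm{Down}_L(a)_j$. A common member $k$ gives
$$\mathrm{Down}_L(a)_j\le a_k\le b_k\le\mathrm{Up}_L(b)_i.$$
This completes the proof. ∎

### C. Proof of Lemma 3.3

We argue by induction on $p$. Assume that every normal agent eventually writes a real value at level $p-1$, so that $I_{p-1}$ is defined. All registers below belong to level $p$, and all agents mentioned are normal. By Lemma 3.2(a), at all times
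$$a_i\ge\min I_{p-1},\qquad b_i\le\max I_{p-1}. \tag{16}$$
Also, $a_i$ never increases and $b_i$ never decreases.

*Step 1: Each vote is supported by quorums.* Suppose that agent $i$ writes $y_i$ in an attempt of any length $L$. Then
$$a_i\le a_i'\le\bar a_i\le\bar b_i\le b_i'\le b_i,$$
so all these numbers are finite by (16). Any agent $k$ with $a_k'\le\bar a_i$ must then have index at most $L$. There are at most $L$ such agents, so Lemma 3.2(b) applies even if $L<N$. It gives a quorum on which $a_k\le\bar a_i\le y_i$.

In the same way, there is a quorum on which $b_k\ge y_i$. By the monotonicity of the registers, both statements remain true forever.

*Step 2: Written values are close.* Suppose that agent $i$ writes $x_i^{[p]}$ in an attempt of any length $L$. Then
$$a_i\le\underline y_i\le y_i^-\le y_i^+\le\bar y_i\le b_i,$$
so $[\underline y_i,\bar y_i]\subseteq I_{p-1}$ by (16). Any agent $k$ with $y_k^+\le\bar y_i$ has voted and has index at most $L$. Lemma 3.2(b) therefore gives a quorum whose votes are all written and at most $\bar y_i$.

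Suppose that agent $j$ also writes its value, possibly in a different attempt, using the interval $[\underline y_j,\bar y_j]$. The mirror argument gives a quorum whose votes are all written and at least $\underline y_j$. The two quorums share an agent, and that agent votes only once. Hence $\underline y_j\le\bar y_i$.

By (7), $x_j^{[p]}-x_i^{[p]}\le|I_{p-1}|/2$. This holds for every ordered pair of written values, and all of them lie in $I_{p-1}$.

*Step 3: A sufficiently long attempt succeeds.* Consider $\mathrm{Attempt}(p,L)$ with $L\ge N$, begun after all normal values of level $p-1$ have been written. Every index is at most $L$.

Just before the first floods, $a_k\le x_k^{[p-1]}\le b_k$ for all $k$. After them, $\max_k a_k\le\min_k b_k$ by Lemma 3.2(d). In line 2, Lemma 3.2(a) then gives
$$\bar a_i\le\max_k a_k\le\min_k b_k\le\bar b_i.$$
Thus every normal agent has voted by the end of line 2.

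Step 1 applies to each vote $y_j$, whether it was written now or earlier. By Lemma 3.2(c) and its mirror, line 3 yields $a_i\le y_j\le b_i$ for all $i,j$. In line 4, Lemma 3.2(a) now gives
$$a_i\le\min_jy_j\le\underline y_i,\qquad \bar y_i\le\max_jy_j\le b_i.$$
Every normal agent has therefore written $x_i^{[p]}$ by the end of the attempt. The schedule contains such attempts arbitrarily late. Together with Step 2, this completes the induction.

*Step 4: The time bound.* Let $j=\lceil\log N\rceil$ and $s=j+\lceil\log p\rceil$. Stage $s$ runs the levels $1,\dots,p$ consecutively with length $2^j\ge N$. By Step 3, all these levels are complete by the end of that stage.

Stage $s'$ lasts $4(s'+1)2^{s'}$ rounds, so stage $s$ ends by time $8(s+1)2^s-1$. Since $2^s<4Np$, this is at most $32Np\log(8Np)-1$. ∎
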